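# Synchronization of Diverse Agents via a Direct Phase Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the synchronization of heterogeneous linear agents over a directed graph with a spanning tree. The agents share a set of simple imaginary-axis poles with nonsingular residues and are otherwise stable. Wang, Chen and Qiu showed that one controller can synchronize all such agents if, at each pole, a common factor brings the residues into sectors determined by the essential phases of the graph Laplacian. We give a short elementary proof of this theorem under the same hypotheses. An unstable pole of the disagreement signal is excluded by a norm inequality far from the shared poles, and by a comparison of two angles near them. The proof yields an explicit range of controller gains. The same approach proves their other three theorems. One of these, on analysis over directed graphs, needs an additional nonsingularity condition, which is shown to be necessary.

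*Key words:* Synchronization, synchronizability, heterogeneity, matrix phases, low-gain control.

## 1 Introduction

Many coordination tasks for multi-agent systems ask that the outputs of the agents approach one trajectory, although each agent sees only its neighbours. For identical integrators, this happens exactly when the graph has a spanning tree [1–3]. For agents with different dynamics, the agents, the controllers and the graph all matter, and two questions arise.

The analysis question is whether given controllers produce synchronization. It has been approached through passivity [4], S-hulls [5] and integral quadratic constraints [6]. The synthesis question is whether suitable controllers exist. The agents need a common internal model [7], and the question is hardest when all of them must use the same controller.

Wang, Chen and Qiu [8] addressed both questions with the phase theory of [9–11]. We regard their Theorem 4 as the main theorem of that work. It concerns agents that are stable apart from common simple poles on the imaginary axis, and graphs with a spanning tree. It says that a uniform controller exists if the residues at each pole can be aligned in phase within a margin set by the graph. The proof in [8] has four layers:

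1. a reduction to feedback stability on a disagreement subspace;
2. a decomposition into synchronization of the roots and tracking by the other agents;
3. results from [11] on the eigenvalues of a product of semi-sectorial matrices and on the scaling of Laplacians;
4. a low-gain lemma, proved with a state-space realization and a gain-dependent block Lyapunov matrix.

Discrete-time versions appear in [12,13], the latter again based on Lyapunov analysis. Consensus with performance requirements is treated in [14] through departure angles of multivariable root loci.

The proof given here replaces these layers by an inspection of one Laurent coefficient. If the disagreement signal has an unstable pole, its leading coefficient solves the homogeneous loop equation. Far from the persistent modes, a small gain makes this impossible. Near one of them, an inner product shows that the pole has negative real part. At the mode itself, the solution is excluded by a weighted sum over the roots. No Lyapunov equation, eigenvalue perturbation or feedback stability theorem is used, and all modes are handled at once. The resulting gain bound involves the graph only through its essential phases and its largest indegree.

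Several ingredients are borrowed. The interpolating controller is that of [8]. Separating small discs around the imaginary poles from the rest of the half plane is a familiar device in low-gain regulation [15–17], and a related splitting is used for power networks in [18]. Locating eigenvalues by comparing two numerical ranges is classical [19, Section 1.7]. Kernel conditions on the poles of a network response appear in [20]. Our contribution is the combination of these ideas into a direct proof.

We also reprove Theorems 1–3 of [8], without the small phase theorem. Theorem 2, as printed, fails in a degenerate case. We give a counterexample and the exact missing condition. Our theorem numbers match those of the November 2022 arXiv text, to which all comments on [8] refer.

Section 2 sets up the problem and derives the pole test. Section 3 covers phases. Sections 4 and 5 treat analysis and design, Section 6 gives examples, and Section 7 concludes. **The main theorem needs only Section 2, Section 3.1, Lemma 6 and Section 5.2.**

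*Notation and graph basics:* $\mathbb C_+$ is the **closed** right half plane, $\|\cdot\|$ is the Euclidean or spectral norm, and $'$ and $*$ denote transpose and conjugate transpose. A stable transfer matrix is real rational and proper, with no pole in $\mathbb C_+$. A matrix $X$ indexed by nodes or edges acts on stacked vectors with blocks in $\mathbb C^m$ as $X\otimes I_m$, and we omit the factor $I_m$.

The graph has $n\ge2$ nodes and a spanning tree. The weight $a_{il}$ is positive if there is an edge from $l$ to $i$, and zero otherwise. The Laplacian is given by $(Ly)_i=\sum_l a_{il}(y_i-y_l)$, and $d=\max_i\sum_l a_{il}$. We use the following standard facts [3].

- The kernel of $L$ is spanned by $\mathbf 1$. The Laplacian of a strongly connected graph also has a positive left null vector.
- The strongly connected components $\mathcal V_1,\dots,\mathcal V_\nu$ can be ordered so that $L$ is block lower triangular and $\mathcal V_1$ is the set of roots.
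- The block $L_{11}$ is the Laplacian of the root component, and $L_{\kappa\kappa}$ is nonsingular for $\kappa\ge2$.

We fix a positive vector $v$ with $v'L_{11}=0$.

## 2 Problem Formulation

Agent $i$ is a real system
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=H_ix_i \tag{1}$$
with $m$ inputs, $m$ outputs and transfer matrix $P_i(s)$. The eigenvalues of $A_i$ in $\mathbb C_+$ are semisimple and form the set $j\Omega=\{0,\pm j\omega_1,\dots,\pm j\omega_q\}$. As in [8], the residues
$$M_{pi}=\lim_{s\to p}(s-p)P_i(s),\qquad p\in j\Omega,$$
are nonsingular. Put $\boldsymbol P=\mathrm{diag}\{P_i\}$ and $\boldsymbol M_p=\mathrm{diag}\{M_{pi}\}$. The protocol is
$$u_i=\sum_l a_{il}C_{il}(s)(y_l-y_i), \tag{2}$$
with stable $C_{il}$. *Synchronization* means that $y_i(t)-y_l(t)\to0$ for all $i,l$ and all initial states.

In both cases considered, (2) reads $u=-T(s)Dy$. Here $T$ is stable, and $D$ is a constant matrix such that $Dy=0$ exactly when all $y_i$ are equal.

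- *Controllers at the agents.* If $C_{il}=C_i$, take $D=L$ and $T=\mathrm{diag}\{C_i\}$.
- *Undirected edge dynamics.* If $a_{il}C_{il}=a_{li}C_{li}$, collect these transfer matrices, one per edge, in a block diagonal matrix $\boldsymbol W$. Take $D=E'$ and $T=E\boldsymbol W$, where $E$ is an oriented incidence matrix.

Let $z=Dy$. Taking Laplace transforms gives
$$y=h-\boldsymbol PTz,\qquad z+D\boldsymbol PTz=Dh, \tag{3}$$
where $h$ is the open-loop response to the initial states. It is rational and strictly proper, and its poles in $\mathbb C_+$ are simple and lie in $j\Omega$. Since $\boldsymbol P(\infty)=0$, the vector $z$ is rational and strictly proper too.

Synchronization therefore holds if and only if, for all initial states, $z$ has no pole in $\mathbb C_+$. In that case the first equation in (3) shows that the outputs approach a bounded trajectory composed of the modes in $j\Omega$.

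**Lemma 1.** *If synchronization fails, then some nonzero $w$ in the range of $D$ satisfies either*
$$w+D\boldsymbol P(s_0)T(s_0)w=0\quad\text{for some }s_0\in\mathbb C_+\setminus j\Omega, \tag{4a}$$
*or*
$$D\boldsymbol M_pT(p)w=0\quad\text{for some }p\in j\Omega. \tag{4b}$$

**Proof.** For some initial state, $z=Dy$ has a pole $s_0\in\mathbb C_+$ of order $k\ge1$. The vector $w=\lim_{s\to s_0}(s-s_0)^kz(s)$ is nonzero and lies in the range of $D$. Multiply the second equation in (3) by $(s-s_0)^k$ if $s_0\notin j\Omega$, and by $(s-s_0)^{k+1}$ otherwise. Then let $s\to s_0$. ∎

For controllers at the agents, write
$$\boldsymbol G_\kappa=\mathrm{diag}\{P_iC_i:i\in\mathcal V_\kappa\},\qquad R_{pi}=M_{pi}C_i(p).$$

**Lemma 2.** *Suppose that every $R_{pi}$ is nonsingular and that*
$$\sum_{i\in\mathcal V_1}v_iR_{pi}^{-1}\ \text{ is nonsingular for every }p\in j\Omega. \tag{5}$$
*If synchronization fails, then there are $s_0\in\mathbb C_+\setminus j\Omega$, an index $\kappa$, and vectors $w\ne0$ and $x$ indexed by $\mathcal V_\kappa$, such that*
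$$x=\boldsymbol G_\kappa(s_0)w,\qquad w=-L_{\kappa\kappa}x. \tag{6}$$
*Consequently, for every positive diagonal $V$,*
$$w^*V\boldsymbol G_\kappa(s_0)w=-\overline{x^*VL_{\kappa\kappa}x}. \tag{7}$$

**Proof.** Take $w$ from Lemma 1 and restrict it to the first component $\mathcal V_\kappa$ on which it is nonzero. As $L$ is block lower triangular, (4a) gives (6).

Equation (4b) would put the nonzero vector $(R_{pi}w_i)_{i\in\mathcal V_\kappa}$ in the kernel of $L_{\kappa\kappa}$. Then $\kappa=1$, and $R_{pi}w_i=\xi\ne0$ is the same for all roots. Since $w$ lies in the range of $L_{11}$,
$$0=\sum_{i\in\mathcal V_1}v_iw_i=\Big(\sum_{i\in\mathcal V_1}v_iR_{pi}^{-1}\Big)\xi,$$
contrary to (5). Finally, both sides of (7) equal $w^*Vx$. ∎

## 3 Phases of Matrices and Systems

### 3.1 Phases and essential phases

The numerical range of a square matrix $X$ is $\mathcal W(X)=\{x^*Xx:\|x\|=1\}$. The matrix is *sectorial* if $\mathcal W(X)$ lies in an open half plane bounded by a line through $0$, and *semi-sectorial* if it lies in a closed one. Its *phase interval* $\Phi(X)=[\underline\phi(X),\overline\phi(X)]$ is a shortest closed interval containing an argument of each nonzero point of $\mathcal W(X)$. It has length at most $\pi$, and $\Phi(0)$ is empty.

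For $0\le\theta\le\pi/2$, let $S_\theta$ be the closed convex cone $\{\rho e^{jt}:\rho\ge0,\ |t|\le\theta\}$. The following fact is standard.

**Lemma 3.** *If $\mathcal W(X)\subset S_\theta$ with $\theta<\pi/2$, then $x^*Xx=0$ implies $Xx=0$.*

**Proof.** Fix $0<\alpha<\pi/2-\theta$. The two matrices $e^{\pm j\alpha}X+e^{\mp j\alpha}X^*$ are positive semidefinite and their forms vanish at $x$. Hence both annihilate $x$, and eliminating $X^*x$ gives $Xx=0$. ∎

For $0\le\theta<\pi/2$, define
$$\mathcal A(\theta)=\{X:\ x^*Xx\ne0\text{ and }|\angle\, x^*Xx|<\pi/2-\theta\text{ for all }x\ne0\}.$$
By Lemma 3, these are exactly the nonsingular matrices with $\Phi(X)\subset(-\pi/2+\theta,\pi/2-\theta)$. Membership says that both $e^{j\theta}X$ and $e^{-j\theta}X$ have positive definite Hermitian parts. It is therefore preserved under small changes of $X$ and $\theta$.

The *essential phase* $\theta_\kappa=\phi_{\rm ess}(L_{\kappa\kappa})$ is the infimum of $\overline\phi(\Lambda^{-1}L_{\kappa\kappa}\Lambda)$ over the positive diagonal $\Lambda$ that make this matrix semi-sectorial [8,11]. The matrix is real and congruent to $\Lambda^{-2}L_{\kappa\kappa}$, so
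$$\theta_\kappa=\inf\{\theta:\ \mathcal W(VL_{\kappa\kappa})\subset S_\theta\text{ for some positive diagonal }V\}. \tag{8}$$
For a single root, $L_{11}=0$ and we take $\theta_1=0$. The inclusion in (8) also gives $x^*VL_{\kappa\kappa}x\in S_\theta$ for stacked vectors $x$, by summing over the $m$ coordinates.

### 3.2 Further facts for Theorems 1–3

The first assertion below is known from [11]. We include its proof.

**Lemma 4.** *Each $\theta_\kappa$ is less than $\pi/2$, and the infimum in (8) is attained.*

**Proof.** Write $L_{\kappa\kappa}=\tilde L+Z$, where $\tilde L$ is the Laplacian of the component and $Z\ge0$ is diagonal. Let the diagonal of $V$ be a positive left null vector of $\tilde L$. Then $V\tilde L$ has zero row and column sums. Hence $x^*V\tilde Lx$ is unchanged when a multiple of $\mathbf 1$ is added to $x$, and
$$\mathrm{Re}\,x^*V\tilde Lx=\tfrac12\sum_{i,l\in\mathcal V_\kappa}V_{ii}a_{il}|x_i-x_l|^2.$$
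This is positive on the unit sphere of $\mathbf 1^\perp$. By compactness, $\mathcal W(V\tilde L)\subset S_\theta$ for some $\theta<\pi/2$. Adding $VZ$ preserves the inclusion.

Next take a minimizing sequence in (8), normalized to trace one. A limit point $V\ge0$ satisfies $\mathcal W(VL_{\kappa\kappa})\subset S_{\theta_\kappa}$. If $V_{ii}=0$, the $i$th diagonal entry of $VL_{\kappa\kappa}$ vanishes, and by Lemma 3 so does the $i$th column. Thus $V_{ll}=0$ whenever $l\in\mathcal V_\kappa$ and $a_{li}>0$. Strong connectivity gives $V=0$, contradicting the normalization. ∎

We follow the conventions of [8,10] for systems. Let $G$ be real rational and proper, with no pole in the open right half plane. Indent the imaginary axis by small right half circles at the poles and zeros of $G$, and by a large one if $\infty$ is a zero. Then $G$ is *frequency-wise semi-sectorial* if it is semi-sectorial on the axis away from its poles, and semi-sectorial of constant rank along all sufficiently fine indentations. A stable $G$ is *frequency-wise sectorial* if $G(j\omega)$ is sectorial for all $\omega$, including $\infty$.

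The *phase response* $\Phi(G(s))$ is chosen so that its midpoint is continuous along the contour and is zero where the contour crosses the real axis at or near the origin. Two consequences will be used. First, $\Phi(G(-j\omega))=-\Phi(G(j\omega))$. Second, on any arc where $x^*G(s)x\neq0$, the argument of this number that lies in $\Phi(G(s))$ is continuous, because it stays within $\pi/2$ of the midpoint.

The next lemma carries phase bounds from the axis into the half plane. Principles of this kind are classical for positive real functions and underlie the phase theory of [10]. A scalar version suffices here.

**Lemma 5.** *Let $G$ be strictly proper and frequency-wise semi-sectorial. Suppose its poles in $\mathbb C_+$ are the points $p\in j\Omega$, each of order one, with residues $R_p\ne0$. Let $g$ be a proper scalar rational function, possibly with complex coefficients, with no pole in $\mathbb C_+$ and no zero on $j\mathbb R$. Suppose that a continuous argument of $g$ on $j\mathbb R$ satisfies*
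$$\Phi(G(j\omega))+\angle g(j\omega)\subset(-\pi,\pi),\qquad\omega\in\mathbb R\setminus\Omega. \tag{9}$$
*Then, for every $x$, the function $F(s)=g(s)\,x^*G(s)x$ takes no negative real value on $\mathbb C_+\setminus j\Omega$. Moreover, $g$ has no zero in $\mathbb C_+$.*

**Proof.** On the axis, (9) excludes negative values. Suppose $F(s_0)<0$ with $\mathrm{Re}\,s_0>0$. Since $F(\infty)=0$, the function $F$ is not constant. By Rouché's theorem, the same value is still taken near $s_0$ after a small change of $x$. Each $x^*R_px$ is a nonzero polynomial in the real and imaginary parts of $x$, so we may assume that none of them vanishes.

Now $F$ has a simple pole at each $p$. On the half circle $s=p+re^{jt}$, $|t|\le\pi/2$, every continuous argument of $F$ has $t$-derivative $-1+O(r)$, and so is monotone for small $r$. The phase response of $G$, together with $\angle g$ continued near $p$, supplies one such argument. By (9) it lies in $(-\pi,\pi)$ at both ends, and hence throughout.

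Let $U$ be $\mathbb C_+$ with the open discs of radius $r$ about $j\Omega$ removed, where $r$ is also so small that $s_0\in U$. We have shown that $F$ is never negative on $\partial U$. The set $\{s\in U:F(s)\in(-\infty,F(s_0)]\}$ is nonempty and compact. The minimum of $F$ over this set is thus attained at an interior point of $U$, which contradicts the open mapping theorem.

Finally, choose $x$ with $F\not\equiv0$. If $g$ vanished at a point of the open right half plane, the open mapping theorem would give negative values of $F$ nearby. ∎

## 4 Analysis for Synchronization

### 4.1 Nonuniform edge dynamics

**Theorem 1** ([8, Theorem 1]). *Consider undirected edge dynamics on a connected graph. Let $\boldsymbol P$ be frequency-wise semi-sectorial with every $\boldsymbol M_p$ sectorial, and let $\boldsymbol W$ be frequency-wise sectorial. The agents synchronize if*
$$\Phi(\boldsymbol P(j\omega))+\Phi(\boldsymbol W(j\omega))\subset(-\pi,\pi)\qquad\text{for all }\omega\in[0,\infty]\setminus\Omega.$$

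**Proof.** Suppose not, and take $w=E'\eta\ne0$ from Lemma 1. Lemma 5 applies to $G=\boldsymbol P$ and $g(s)=w^*\boldsymbol W(s)w$. In particular, $g$ has no zero in $\mathbb C_+$.

In case (4a), put $x=E\boldsymbol W(s_0)w$. Then $E'\boldsymbol P(s_0)x=-w$, so
$$g(s_0)\,x^*\boldsymbol P(s_0)x=-|g(s_0)|^2<0,$$
contrary to Lemma 5.

In case (4b), put $x=E\boldsymbol W(p)w$. Then $E'\boldsymbol M_px=0$, so $x^*\boldsymbol M_px=0$. Sectoriality gives $x=0$, whence $g(p)=\eta^*x=0$, again a contradiction. ∎

The extreme phases of a block diagonal matrix are the extremes over its blocks. The hypothesis is therefore the pair of local inequalities stated in [8].

### 4.2 Agent-dependent controllers

**Theorem 2** (corrected form of [8, Theorem 2]). *Let each $C_i$ be stable and nonsingular on $j\Omega$. Suppose that each $\boldsymbol G_\kappa$ is frequency-wise semi-sectorial, with*
$$\Phi(\boldsymbol G_\kappa(j\omega))\subset(-\pi+\theta_\kappa,\pi-\theta_\kappa)\qquad\text{for all }\omega\in[0,\infty]\setminus\Omega.$$
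*Then the agents synchronize if and only if (5) holds.*

**Proof.** Suppose that (5) holds and synchronization fails. Take $s_0,\kappa,w,x$ from Lemma 2, and let $V$ attain (8). The constant $g=x^*VL_{\kappa\kappa}x$ lies in $S_{\theta_\kappa}$. It is nonzero by Lemma 3, since $L_{\kappa\kappa}x=-w\ne0$. By (7),
$$g\,(V^{1/2}w)^*\boldsymbol G_\kappa(s_0)(V^{1/2}w)=-|g|^2<0,$$
contrary to Lemma 5.

Conversely, suppose that the agents synchronize. Start the controllers at rest and let $x_i(0)=B_i\xi_i$ with $\xi_i\in\mathbb R^m$, so that $h_i=P_i\xi_i$. The outputs have a common residue $\eta$ at $p$, and (3) gives $M_{pi}\xi_i-R_{pi}z_i(p)=\eta$. Since $\sum_{i\in\mathcal V_1}v_iz_i=0$,
$$\sum_{i\in\mathcal V_1}v_iR_{pi}^{-1}M_{pi}\xi_i=\Big(\sum_{i\in\mathcal V_1}v_iR_{pi}^{-1}\Big)\eta.$$
As the $\xi_i$ vary, the left sides span $\mathbb C^m$. This proves (5). ∎

**Remark 1.** Condition (5) is absent from [8, Theorem 2]. It follows from the other hypotheses when $\theta_1>0$. Indeed, let $R$ be the residue of $\boldsymbol G_1$ at $p$, and suppose $x^*Rx\ne0$. The phases of $x^*\boldsymbol G_1x$ on the two sides of $p$ tend to $\beta\pm\pi/2$, where $\beta$ is an argument of $x^*Rx$. Hence $|\beta|\le\pi/2-\theta_1$. By Lemma 3, $R$ has positive definite Hermitian part, and so does the sum in (5). Example 2 shows that (5) can fail when $\theta_1=0$.

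## 5 Controller Design for Synchronization

Let matrices $K_p$, $p\in j\Omega$, be given with $K_{\bar p}=\overline{K_p}$. As in [8], Lagrange interpolation provides a stable transfer matrix with $\tilde C(p)=K_p$:
$$\tilde C(s)=\sum_{p\in j\Omega}K_p\Big(\frac{p+1}{s+1}\Big)^{2q}\prod_{\lambda\in j\Omega\setminus\{p\}}\frac{s-\lambda}{p-\lambda}. \tag{10}$$
Its coefficients are real because conjugation permutes the terms. Both design results follow from (10) and the next lemma.

**Lemma 6.** *Let $\tilde C_1,\dots,\tilde C_n$ be stable, and put $N_{pi}(s)=(s-p)P_i(s)\tilde C_i(s)$. Suppose that $\theta_\kappa<\pi/2$ and*
$$N_{pi}(p)=M_{pi}\tilde C_i(p)\in\mathcal A(\theta_\kappa)$$
*for all $\kappa$, $i\in\mathcal V_\kappa$ and $p\in j\Omega$. By continuity, choose $r>0$ such that $N_{pi}(s)\in\mathcal A(\theta_\kappa)$ for all these indices whenever $|s-p|<r$. Put*
$$\gamma=\max_i\ \sup\{\|P_i(s)\tilde C_i(s)\|:\ s\in\mathbb C_+,\ \mathrm{dist}(s,j\Omega)\ge r\}.$$
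*Then $\gamma<\infty$, and the controllers $C_i=\epsilon\tilde C_i$ synchronize the agents whenever*
$$0<\epsilon<\frac1{2d\gamma}. \tag{11}$$

**Proof.** Each $P_i\tilde C_i$ is continuous on the closed set defining $\gamma$ and vanishes at infinity, so $\gamma<\infty$. The matrices $R_{pi}=\epsilon N_{pi}(p)$ have positive definite Hermitian parts. So do their inverses, and (5) follows. Suppose that synchronization fails, and take $s_0,\kappa,w,x$ from Lemma 2.

*Far from the persistent modes.* Let $\mathrm{dist}(s_0,j\Omega)\ge r$. The absolute row sums of $L_{\kappa\kappa}$ are at most $2d$, so (6) gives
$$\max_i\|w_i\|\le2d\max_i\|x_i\|\le2d\epsilon\gamma\max_i\|w_i\|.$$
Since $w\ne0$, this contradicts (11).

*Near a persistent mode.* Let $|s_0-p|<r$ with $p\in j\Omega$. The finitely many matrices $N_{pi}(s_0)$, $i\in\mathcal V_\kappa$, lie in $\mathcal A(\theta)$ for some $\theta\in(\theta_\kappa,\pi/2)$. By (8), there is a positive diagonal $V$ with $g:=x^*VL_{\kappa\kappa}x\in S_\theta$. Multiplying (7) by $s_0-p$ gives
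$$a:=\epsilon\sum_{i\in\mathcal V_\kappa}V_{ii}\,w_i^*N_{pi}(s_0)w_i=-(s_0-p)\,\bar g.$$
Each term with $w_i\ne0$ lies in the open convex sector of half-angle $\pi/2-\theta$ about the positive real axis. Thus $a\ne0$ and $|\angle a|<\pi/2-\theta$. It follows that $g\ne0$. As $|\angle g|\le\theta$, the number $s_0-p=-a/\bar g$ has negative real part. This contradicts $s_0\in\mathbb C_+$. ∎

### 5.1 Agent-dependent controllers

**Design Problem 1.** Find stable $C_1,\dots,C_n$ such that (2), with $C_{il}=C_i$, synchronizes the agents (1).

**Theorem 3** ([8, Theorem 3]). *For the agents of Section 2 and any graph with a spanning tree, Design Problem 1 has a solution.*

**Proof.** Use (10) to obtain $\tilde C_i(p)=M_{pi}^{-1}$. By Lemma 4, $\theta_\kappa<\pi/2$, so $M_{pi}\tilde C_i(p)=I\in\mathcal A(\theta_\kappa)$. Apply Lemma 6. ∎

### 5.2 A uniform controller

**Design Problem 2.** Find one stable $C$ such that (2), with $C_{il}=C$, synchronizes the agents (1).

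**Theorem 4** (main theorem; [8, Theorem 4]). *Consider the agents of Section 2 on a graph with a spanning tree. Suppose that for each $p\in\{0,j\omega_1,\dots,j\omega_q\}$ there is a nonsingular $K_p\in\mathbb C^{m\times m}$, real for $p=0$, such that*
$$\Phi\big(\mathrm{diag}\{M_{pi}K_p:i\in\mathcal V_\kappa\}\big)\subset\Big(-\frac\pi2+\theta_\kappa,\ \frac\pi2-\theta_\kappa\Big),\qquad\kappa=1,\dots,\nu.$$
*Then Design Problem 2 has a solution. Specifically, set $K_{\bar p}=\overline{K_p}$ and define $\tilde C$ by (10). Then $C=\epsilon\tilde C$ is a solution for every $\epsilon$ in (11).*

**Proof.** The interval is nonempty, so $\theta_\kappa<\pi/2$. The block diagonal matrix is nonsingular, so it belongs to $\mathcal A(\theta_\kappa)$, as does each block $M_{pi}K_p$. By conjugation, the same holds at $\bar p$. Apply Lemma 6 with $\tilde C_i=\tilde C$ for all $i$. ∎

For $q=0$, formula (10) gives the static controller $\epsilon K_0$, which is the consensus corollary of [8]. If there is only one root, no phase condition on that agent is needed: (5) is automatic, and (6) cannot hold with $L_{11}=0$.

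**Remark 2.** Once the $\theta_\kappa$ are known, $r$ and $\gamma$ are found from $m\times m$ computations on individual agents. Neither the number of agents nor a spectral gap of $L$ appears in (11), although $d$ and $\theta_\kappa$ may change as a network grows.

## 6 Examples

**Example 1 (an explicit gain).** Let
$$P_i(s)=\frac{k_i}{s(\tau_is+1)},\qquad0<k_i\le k,\quad0<\tau_i\le\tau.$$
Put $\theta=\max_\kappa\theta_\kappa$, $\tilde C=1$ and $r=(\cos\theta)/\tau$. For $|s|<r$ we have $|\angle(1+\tau_is)|<\pi/2-\theta$, so this radius is admissible in Lemma 6. On $\mathbb C_+$ we have $|1+\tau_is|\ge1$, so $\gamma\le k/r$. Hence every static gain
$$0<\epsilon<\frac{\cos\theta}{2dk\tau}$$
produces consensus, however widely the $k_i$ and $\tau_i$ vary within their bounds.

**Example 2 (condition (5) cannot be dropped).** Take two scalar agents with $a_{12}=a_{21}=1$, so that $\theta_1=0$. Let both be minimal realizations of $P$, and let $C_1=c$ and $C_2=1/c$, where
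$$P(s)=\frac1s+\frac{2s}{s^2+1}+\frac1{s+1},\qquad c(s)=\frac{2s^2+s+1}{s^2+s+2}.$$
Both controllers are stable and have no zero in $\mathbb C_+$. Since
$$\mathrm{Re}\,c(j\omega)=\frac{2(1-\omega^2)^2}{(2-\omega^2)^2+\omega^2}\ge0,$$
the minimum principle gives $|\angle c|\le\pi/2$ on $\mathbb C_+$. Also, $\mathrm{Re}\,P>0$ on $\mathbb C_+\setminus j\Omega$. On this set, $\mathrm{diag}\{Pc,P/c\}$ is therefore nonsingular and semi-sectorial. Its phases $\angle P\pm\angle c$ lie in $(-\pi,\pi)$ and have the continuous midpoint $\angle P$. All hypotheses of [8, Theorem 2] hold.

However, $c(j)=j$, so the residues of $Pc$ and $P/c$ at $s=j$ are $j$ and $-j$, and (5) fails. Directly,
$$y_1-y_2=\frac{h_1-h_2}{1+P\,(c+1/c)}.$$
The denominator is finite at $s=j$, because $c+1/c$ vanishes there. With $h_1=P$ and $h_2=0$, the difference keeps a pole at $j$, and the agents do not synchronize.

## 7 Conclusions

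The synchronizability theorem of Wang, Chen and Qiu follows from the loop equation for one Laurent coefficient, a row-sum estimate and a comparison of two angles. The argument keeps all their hypotheses unchanged and gives the explicit gain range (11). Combined with the open mapping theorem, the same pole test proves their analysis results, provided that the directed one is supplemented by the necessary condition (5). The range (11) is only sufficient, and we have not tried to optimize it or the rate of convergence.

## References

[1] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, pp. 1520–1533, 2004.

[2] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, pp. 655–661, 2005.

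[3] F. Bullo, *Lectures on Network Systems*, Kindle Direct Publishing, 2019.

[4] M. Bürger, D. Zelazo, and F. Allgöwer, "Duality and network theory in passivity-based cooperative control," *Automatica*, vol. 50, pp. 2051–2061, 2014.

[5] I. Lestas and G. Vinnicombe, "Heterogeneity and scalability in group agreement protocols: Beyond small gain and passivity approaches," *Automatica*, vol. 46, pp. 1141–1151, 2010.

[6] S. Z. Khong, E. Lovisari, and A. Rantzer, "A unifying framework for robust synchronization of heterogeneous networks via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 61, pp. 1297–1309, 2016.

[7] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, pp. 1068–1074, 2011.

[8] D. Wang, W. Chen, and L. Qiu, "Synchronization of diverse agents via phase analysis," arXiv:2211.04261, November 2022.

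[9] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, "On the phases of a complex matrix," *Linear Algebra Appl.*, vol. 593, pp. 152–179, 2020.

[10] W. Chen, D. Wang, S. Z. Khong, and L. Qiu, "A phase theory of MIMO LTI systems," arXiv:2105.03630, 2021.

[11] L. Qiu, D. Wang, X. Mao, and W. Chen, "On the phases of a semi-sectorial matrix," arXiv:2205.07607, 2022.

[12] X. Mao, D. Wang, W. Chen, and L. Qiu, "Robust output synchronization of discrete-time linear-time-invariant multi-agent systems using phase tool," in *Proc. European Control Conf.*, pp. 2915–2920, 2024.

[13] X. Mao, D. Wang, W. Chen, and L. Qiu, "Diversity and interaction quality of a heterogeneous multi-agent system applied to a synchronization problem," arXiv:2507.19631, 2025.

[14] D. Wang, W. Chen, K. H. Johansson, and L. Qiu, "Scalable controller design for consensus with performance considerations: A phase-theoretical approach," in *Proc. IEEE Conf. Decis. Control*, 2025.

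[15] H. Logemann and S. Townley, "Low-gain control of uncertain regular linear systems," *SIAM J. Control Optim.*, vol. 35, pp. 78–116, 1997.

[16] T. Hämäläinen and S. Pohjolainen, "A finite-dimensional robust controller for systems in the CD-algebra," *IEEE Trans. Autom. Control*, vol. 45, pp. 421–431, 2000.

[17] R. Rebarber and G. Weiss, "Internal model based tracking and disturbance rejection for stable well-posed systems," *Automatica*, vol. 39, pp. 1555–1569, 2003.

[18] D. Saba and D. Groß, "Certifying frequency stability for systems with line dynamics and heterogeneous bus dynamics," arXiv:2601.19000, 2026.

[19] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[20] G. Barkai and I.-C. Morărescu, "How network perturbations distort agreement trajectories in LTI multi-agent systems," arXiv:2607.18913, 2026.
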